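# Sparse PCA: Perturbation Resilience from a Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

D'Orsi, Kothari, Novikov and Steurer showed that a $k$-sparse spike in $\mathbb R^d$ can be recovered from $n$ adversarially perturbed samples in time $d^{O(t)}$, provided that the signal strength satisfies $\beta\gtrsim \frac kn\, t\,(d/k)^{1/t}$ and that $d$ is somewhat larger than $n^t$. We give a short proof of this theorem.

We use a semidefinite relaxation over the *left* singular vector. Its value defines a norm on the data matrix, so resilience follows from the triangle inequality. To bound the norm of Gaussian noise, we add an independent imaginary part to it and apply the matrix Chernoff inequality once. The proof also reduces the running time to $d^{O(1)}$, with an exponent that does not depend on $t$.

## 1 Introduction

In *sparse principal component analysis* we look for a direction of large variance that has few nonzero coordinates. This paper concerns a statistical version of the problem in which an adversary may slightly alter every entry of the data.

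**Spiked covariance with perturbations.** The input is an $n$-by-$d$ matrix

$$Y=\sqrt\beta\,u_0v_0^{\mathsf T}+W+E. \tag{1.1}$$

Here $\beta>0$, $u_0\in\mathbb R^n$, and $v_0\in\mathbb R^d$ is a unit vector with at most $k\le d$ nonzero entries. The entries of $W$ are independent standard Gaussians. The perturbation $E$ may depend on everything else. We know $k$ and want to estimate $v_0$ up to sign.

**Resilience and certificates.** D'Orsi, Kothari, Novikov and Steurer [dKNS20] showed that very small perturbations defeat the usual thresholding algorithms, while algorithms that certify bounds on sparse eigenvalues withstand them. Their main theorem is the following.

**Theorem 1.1** (Resilient recovery in the strong signal regime; [dKNS20, Theorem 1.2]). *Let $Y$ be as in (1.1), with $u_0$ independent of $W$ and $\|u_0\|^2=\Theta(n)$. Let $t\ge1$ be an integer, and assume*

$$d\gtrsim n^t\,t^t\log^{t+1}n,\qquad \beta\gtrsim\frac kn\,t\Big(\frac dk\Big)^{1/t},\qquad \|E\|_\infty\lesssim\sqrt{\beta/k}\cdot\min\{\sqrt\beta,1\}.$$

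*Then in time $d^{O(t)}$ one can find a unit vector $\hat v$ that satisfies $1-\langle\hat v,v_0\rangle^2\le0.01$ with probability at least $0.99$.*

Their proof uses a pseudo-distribution of degree $4t$ over the sparse vector and its support, and has two parts.

- *Recovery.* The pseudo-distribution is mapped to a solution of the basic SDP. A meta-theorem then expands $Y^{\mathsf T}Y$, using three cross-term lemmas and two Gaussian union bounds over supports.
- *Certification.* Sum-of-squares and pseudo-distribution versions of the Cauchy–Schwarz and Hölder inequalities reduce the task to a moment bound. That bound is derived from certifiable subgaussianity [KS17] and Rudelson's theorem for whitened tensor powers.

**Subsequent work.** Novikov [Nov23] improved the guarantees for weak signals, mainly when $n\gtrsim d$. Diakonikolas, Hopkins, Pensia and Tiegel certified the empirical moments of all subgaussian distributions when $d\ge\operatorname{poly}(n^t)$ [DHPT24a]. They also used graph matrices to certify sparse singular values when $d$ is below $n^2$ [DHPT24b]. These results have different trade-offs, and we know of no other proof of Theorem 1.1.

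### 1.1 Results

We prove Theorem 1.1 in a stronger form. Write $\|E\|_{1\to2}$ for the maximum Euclidean length of a column of $E$.

**Theorem 1.2** (Resilient recovery with a smaller program). *Let $t\ge1$ be an integer and assume $d\gtrsim(n/t)^t\log(en)$. There is an algorithm that takes $Y,k,t$, runs in time $(dn^t)^{O(1)}$, and returns a unit vector $\hat v$ with the following property. With probability at least $0.999$ over $W$, simultaneously for all $\beta$, $u_0\ne0$, $v_0$ and $E$ in (1.1),*

$$1-\langle\hat v,v_0\rangle^2\lesssim\frac{k}{\beta\|u_0\|^2}\left(t\Big(\frac dk\Big)^{1/t}+\|E\|_{1\to2}^2\right).$$

Under the hypotheses of Theorem 1.1, the running time is $d^{O(1)}$. Since the left-hand side is at most $1$, the bound also implies the quantitative version of Theorem 1.1 in [dKNS20, Section 5.3], which is linear in $\sqrt{k/(\beta n)}\,\|E\|_{1\to2}$. We do not revisit the lower bounds or the weak-signal algorithms of that paper.

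### Outline and Notation

Section 2 explains the ideas and their origins, and Section 3 lists the standard facts we use. Section 4 contains the proof. Appendix A records the routine check that the program can be solved efficiently.

The columns of matrices $A$ and $W$ are $a_j$ and $w_j$. We use $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_\infty$ for the largest absolute value of an entry. The vector $y_S$ agrees with $y$ on $S$ and is zero elsewhere. Logarithms are natural. The symbols $\lesssim,\gtrsim$ suppress absolute constants, which in hypotheses are understood to be suitably chosen.

## 2 Techniques

**A norm that relaxes the sparse singular value.** The maximum of $\|Av\|^2$ over $k$-sparse unit vectors equals

$$\max_{\|x\|=1}\ \max_{|S|\le k}\ \sum_{j\in S}\langle a_j,x\rangle^2 .$$

Imagine a random pair $(x,S)$, and put $L(f)=\mathbb E f(x)$ and $L_j(f)=\mathbb E[\mathbf 1_{j\in S}f(x)]$. The objective is linear in the $L_j$, so we never need products of support indicators, or any variables for $v$. We relax by keeping these functionals only on polynomials of degree $2t$.

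For $t=1$ this is essentially the relaxation of El Ghaoui [ElG06] and d'Aspremont, Bach and El Ghaoui [dBE08, Eq. (8)], with a constraint in place of their penalty. We raise its degree by the moment method [Las01, Par00]. Domination constraints between moment functionals also appear in [HLS09].

The square root of the optimal value is a norm. We can therefore bound $W$ and $E$ separately, and no cross terms arise. The program only has to find a vector with constant correlation with $u_0$. We then threshold, as in the spectral algorithm of [dKNS20, Section 8], using an estimate familiar from compressed sensing [BD09].

**Certificates from complex Gaussians.** The idea of controlling sparse singular values through $\sum_j\langle w_j,x\rangle^{2t}$ is taken from [dKNS20]. The moment bound for $t=2$ goes back to [BBH+12]. In our program the reduction to this sum needs only the scalar inequality $a^2\le1+a^{2t}$.

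One would like to bound the sum by $\|\sum_j(w_jw_j^{\mathsf T})^{\otimes t}\|$, but this norm is too large: already $\|\mathbb E(ww^{\mathsf T})^{\otimes2}\|=n+2$. (The matrix concentration appendix of [dKNS20] treats this expectation as bounded independently of $n$, so that step needs a correction.) For a *complex* Gaussian vector, the corresponding expectation has norm $2^t t!$ in every dimension. This contrast is well known [Har13, Section 1.2]. Adding an imaginary part to $w_j$ only adds squares to our polynomial, so we may work with the complex matrix instead.

## 3 Preliminaries

Fix $t\ge1$. Let $\mathcal P_m$ be the space of real functions *on the unit sphere* of $\mathbb R^n$ given by polynomials of degree at most $m$. For $f,g\in\mathcal P_{2t}$, write $f\preceq g$ if $g-f$ is a sum of squares of elements of $\mathcal P_t$.

For linear functionals on $\mathcal P_{2t}$, write $L\preceq L'$ if $L(p^2)\le L'(p^2)$ for all $p\in\mathcal P_t$. Thus $0\preceq L$ and $f\preceq g$ together imply $L(f)\le L(g)$.

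**Fact 3.1** (Two sums of squares).

1. *Every linear form $\ell$ satisfies $\ell^2\preceq1+\ell^{2t}$.*
2. *If $r\le t$ and $H$ is a Hermitian $n^r$-by-$n^r$ matrix, then $(x^{\otimes r})^{\mathsf T}Hx^{\otimes r}\preceq\|H\|$.*

*Proof.* The univariate polynomial $1+a^{2t}-a^2$ is nonnegative, so it is a sum of squares of polynomials of degree at most $t$. In the second claim the difference is $\|(\|H\|\,\mathrm{Id}-H)^{1/2}x^{\otimes r}\|^2$. This is the sum of the squared real and imaginary parts of the coordinates. ∎

**Fact 3.2** (Wick's formula; see [Har13, Eq. (9)]). *Let $z=w+\mathrm iw'$, where $w,w'\sim N(0,\mathrm{Id}_n)$ are independent. Then $\mathbb E(zz^*)^{\otimes t}=2^t\sum_\pi P_\pi$, where $P_\pi$ ranges over the $t!$ operators that permute the tensor factors. In particular, this matrix has norm at most $2^t t!$.*

**Fact 3.3** (Matrix Chernoff; [Tro12, Theorem 1.1]). *Let $Z_1,\dots,Z_d$ be independent positive semidefinite complex $D$-by-$D$ matrices with $\|Z_j\|\le R$, and let $\mu=\|\sum_j\mathbb EZ_j\|$. For $s\ge\mu$,*

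$$\mathbb P\Big(\Big\|\sum_jZ_j\Big\|\ge s\Big)\le D\,(e\mu/s)^{s/R}.$$

## 4 Certified Upper Bounds and Resilient Recovery

Call a tuple $\mathbf L=(L,L_1,\dots,L_d)$ of linear functionals on $\mathcal P_{2t}$ *feasible* if

$$L(1)=1,\qquad 0\preceq L_j\preceq L\ \text{ for all }j,\qquad\sum_{j=1}^dL_j(1)\le k. \tag{4.1}$$

For $A\in\mathbb R^{n\times d}$, define

$$\|A\|_{\mathbf L}^2=\sum_{j=1}^dL_j\big(\langle a_j,x\rangle^2\big),\qquad\|A\|_{\rm sdp}=\sup_{\mathbf L\text{ feasible}}\|A\|_{\mathbf L}.$$

The first expression is a nonnegative quadratic form in $A$. Hence $\|\cdot\|_{\mathbf L}$ satisfies the triangle inequality, and so does the supremum $\|\cdot\|_{\rm sdp}$.

### 4.1 Certificates for Sparse Singular Values

**Lemma 4.1.** *Let $A\in\mathbb R^{n\times d}$.*

1. *For every unit vector $u$ and every set $S$ with $|S|\le k$, we have $\|(A^{\mathsf T}u)_S\|\le\|A\|_{\rm sdp}$.*
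2. *We have $\|A\|_{\rm sdp}^2\le k\|A\|_{1\to2}^2$.*
3. *If $\tau>0$ and $\sum_j\langle a_j,x\rangle^{2t}\preceq k\tau^t$, then $\|A\|_{\rm sdp}^2\le2k\tau$.*

*Proof.* For (1), let $L$ be evaluation at $u$. Take $L_j=L$ for $j\in S$ and $L_j=0$ otherwise.

For (2), Fact 3.1(2) gives $L_j(\langle a_j,x\rangle^2)\le\|a_j\|^2L_j(1)$. Sum over $j$.

For (3), put $\ell_j=\langle a_j,x\rangle/\sqrt\tau$. By Fact 3.1(1) and (4.1),

$$\frac1\tau\|A\|_{\mathbf L}^2=\sum_jL_j(\ell_j^2)\le\sum_jL_j(1)+\sum_jL_j(\ell_j^{2t})\le k+L\Big(\sum_j\ell_j^{2t}\Big)\le2k.\qquad∎$$

The next lemma is the only probabilistic step.

**Lemma 4.2.** *There is an absolute constant $C$ such that, with probability at least $0.999$,*

$$\sum_{j=1}^d\langle w_j,x\rangle^{2t}\preceq C^t\big(t^td+n^t\log(en)\big).$$

*Proof.* Let $W'$ be an independent copy of $W$. Put $z_j=w_j+\mathrm iw_j'$ and $Z_j=(z_jz_j^*)^{\otimes t}$. By the binomial theorem and Fact 3.1(2),

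$$\sum_j\langle w_j,x\rangle^{2t}\preceq\sum_j\big(\langle w_j,x\rangle^2+\langle w_j',x\rangle^2\big)^t=(x^{\otimes t})^{\mathsf T}\Big(\sum_jZ_j\Big)x^{\otimes t}\preceq\Big\|\sum_jZ_j\Big\|.$$

The conclusion of the lemma does not involve $W'$, so it suffices to bound the last norm with probability $0.999$ over $(W,W')$.

Let $m=\max\{n,\log(2000d)\}$ and $R=(8m)^t$. We have $\|Z_j\|=\|z_j\|^{2t}$ and $\mathbb Ee^{\|z_j\|^2/4}=2^n$. Markov's inequality gives

$$\mathbb P(\|Z_j\|>R)\le2^ne^{-2m}\le e^{-m}\le\frac1{2000d}.$$

Apply Fact 3.3 to the matrices $Z_j\mathbf 1_{\|Z_j\|\le R}$. Here $D=n^t$, and $\mu\le2^t t!\,d$ by Fact 3.2. With

$$s=e^2\,2^t t!\,d+R\log(2000n^t),$$

we obtain $\mathbb P(\|\sum_jZ_j\|\ge s)\le\frac1{2000}+n^te^{-s/R}\le0.001$.

It remains to estimate the second term of $s$, which is at most $8t\cdot8^t\,m^t\log(en)$. If $m=n$, this has the required form. Otherwise $e^m=2000d$ and $\log(en)\le n\le m$, so

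$$m^t\log(en)\le m^{t+1}\le(t+1)!\,e^m\le4000\,t^td.\qquad∎$$

### 4.2 The Algorithm

> **Algorithm 4.3** (Relax, then threshold).
>
> **Given:** $Y$, $k$ and $t$.
>
> **Estimate:** $v_0$, up to sign.
>
> **Operation:**
>
> 1. Find a feasible $\mathbf L$ with $\|Y\|_{\mathbf L}\ge0.99\,\|Y\|_{\rm sdp}$.
> 2. Compute a top unit eigenvector $\hat u$ of the $n$-by-$n$ matrix $X=L(xx^{\mathsf T})$.
> 3. Let $y=Y^{\mathsf T}\hat u$, and let $T$ index its $k$ largest entries in absolute value. Return $\hat v=y_T/\|y_T\|$, or any unit vector if $y_T=0$.

Step 1 is a semidefinite program with $2d$ blocks of size $n^{O(t)}$. The algorithm therefore runs in time $(dn^t)^{O(1)}$ (see Appendix A). Its analysis is deterministic.

**Lemma 4.4.** *Let $Y=\lambda uv_0^{\mathsf T}+N$, where $\lambda>0$, $u$ is a unit vector and $v_0$ is a $k$-sparse unit vector. Put $\Delta=\|N\|_{\rm sdp}$. Then Algorithm 4.3 achieves*

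$$1-\langle\hat v,v_0\rangle^2\le400\,\Delta^2/\lambda^2.$$

*Proof.* We may assume $\Delta\le\lambda/20$, since otherwise the bound exceeds $1$. Fix a set $S$ of size $k$ that contains the support of $v_0$.

*The left vector.* Lemma 4.1(1), applied to $Y$ and to $N$, gives $\|Y\|_{\rm sdp}\ge\|(Y^{\mathsf T}u)_S\|\ge\lambda-\Delta$. Since $L_j\preceq L$,

$$\|uv_0^{\mathsf T}\|_{\mathbf L}^2=\sum_jv_{0,j}^2\,L_j\big(\langle u,x\rangle^2\big)\le u^{\mathsf T}Xu.$$

The triangle inequality now yields

$$0.99(\lambda-\Delta)\le\|Y\|_{\mathbf L}\le\lambda\sqrt{u^{\mathsf T}Xu}+\Delta,$$

so $u^{\mathsf T}Xu\ge0.89^2>3/4$.

The matrix $X$ is positive semidefinite with trace $1$. Its top eigenvalue is therefore at most $1$, and its other eigenvalues are at most $1/2$. With $\rho=\langle\hat u,u\rangle$ we get $3/4\le\rho^2+(1-\rho^2)/2$, that is, $\rho^2\ge1/2$.

*The sparse vector.* Write $y=\lambda\rho v_0+\xi$, where $\xi=N^{\mathsf T}\hat u$. By Lemma 4.1(1), every restriction of $\xi$ to at most $k$ coordinates has norm at most $\Delta$. Since $|S\setminus T|=|T\setminus S|$, the choice of $T$ gives

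$$\|y_{S\setminus T}\|\le\|y_{T\setminus S}\|=\|\xi_{T\setminus S}\|\le\Delta.$$

Consequently

$$\|y_T-\lambda\rho v_0\|=\|\xi_T+\xi_{S\setminus T}-y_{S\setminus T}\|\le3\Delta.$$

In particular $y_T\neq0$, because $3\Delta<\lambda|\rho|$. Finally, $1-\langle\hat v,v_0\rangle^2$ is the squared distance from $v_0$ to the line spanned by $y_T$. It is thus at most $9\Delta^2/(\lambda\rho)^2\le18\Delta^2/\lambda^2$. ∎

*Proof of Theorem 1.2.* Work on the event of Lemma 4.2, which depends only on $W$. By the assumption on $d$, for an absolute constant $C'$,

$$\sum_j\langle w_j,x\rangle^{2t}\preceq(C't)^td=k\tau^t,\qquad\text{where }\tau=C't\,(d/k)^{1/t}.$$

By the triangle inequality and parts (2) and (3) of Lemma 4.1,

$$\|W+E\|_{\rm sdp}\le\sqrt{2k\tau}+\sqrt k\,\|E\|_{1\to2}.$$

Apply Lemma 4.4 with $N=W+E$, $u=u_0/\|u_0\|$ and $\lambda=\sqrt\beta\,\|u_0\|$. ∎

*Proof of Theorem 1.1.* The hypothesis on $d$ implies $d\gtrsim n^t\log(en)$. This is trivial for $n=1$. For $n\ge2$ it follows from $(t\log n)^t\ge\log n\ge\frac13\log(en)$. So Theorem 1.2 applies, and its running time is $d^{O(1)}$.

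Since $\|u_0\|^2=\Theta(n)$ and $\|E\|_{1\to2}^2\le n\|E\|_\infty^2$, we get

$$1-\langle\hat v,v_0\rangle^2\lesssim\frac{k}{\beta n}\,t\Big(\frac dk\Big)^{1/t}+\frac k\beta\,\|E\|_\infty^2 .$$

The hypotheses on $\beta$ and $E$, with suitable constants, make the error at most $0.01$. ∎

## A Solving the Semidefinite Program

As usual, running times suppress a polynomial dependence on the bit length of the entries of $Y$.

The monomials of degree at most $m$ in which $x_n$ has exponent at most $1$ form a basis of $\mathcal P_m$, of size at most $2n^m$. Represent each functional by its values on this basis. The condition $0\preceq L_j$ says that the matrix $(L_j(pq))_{p,q}$, indexed by the basis of $\mathcal P_t$, is positive semidefinite. The same applies to $L-L_j$. The objective $\|Y\|_{\mathbf L}^2$ is linear in $\mathbf L$.

The feasible set is bounded. Indeed, expanding $\|x\|^{2\deg p}=1$ shows that $p^2\preceq1$ for every monomial $p$ of degree at most $t$. Since $\pm2pq\preceq p^2+q^2$, all coordinates of a feasible tuple lie in $[-1,1]$.

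For a strictly feasible point, let $L$ be the uniform average over the sphere and let $L_j=\frac k{2d}L$. Its matrices are positive definite, with rational entries of polynomial bit length. Within the hyperplane $L(1)=1$, the feasible set therefore contains a ball of radius $2^{-\operatorname{poly}(dn^t)}$ around this point.

The ellipsoid method [GLS88] thus finds, in time $(dn^t)^{O(1)}$, a feasible point whose objective is within $0.01\|Y\|_{1\to2}^2$ of the optimum. Lemma 4.1(1) gives $\|Y\|_{1\to2}\le\|Y\|_{\rm sdp}$, so this point meets the requirement of Step 1.
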